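\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Convergence Proof]
{Bilevel Polynomial Programs and a Short Convergence Proof for the Exchange Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie, Wang and Ye solve bilevel polynomial programs by an exchange method with
Jacobian equations, and they prove its global convergence when the lower level
feasible set is fixed. This paper gives a shorter proof, in which one
inequality yields both the optimality of accumulation points and finite
termination. The proof uses no multiplier rule and no convergent subsequence of
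lower level minimizers, and it removes their hypothesis that the value function
is continuous. One clause of their theorem, that the output for a positive
tolerance minimizes the corresponding approximate program, is false as stated.
We give a counterexample and prove a corrected clause.
\end{abstract}

\maketitle

\section{Introduction}

Let $F,f,G_i,g_j$ be real polynomials. The subject of this paper is the
{\it simple bilevel polynomial program} (SBPP)
\begin{equation}\label{P}
(P):\left\{
\begin{aligned}
F^*:=\inf_{x\in\re^n,\,y\in\re^p}\ & F(x,y)\\
\text{s.t.}\quad & G_i(x,y)\ge 0,\ i=1,\dots,m_1,\\
& y\in S(x).
\end{aligned}\right.
\end{equation}
Here $S(x)$ consists of the global minimizers of the lower level program
\begin{equation}\label{lower}
v(x):=\inf_{z\in Z} f(x,z),\qquad
Z:=\{z\in\re^p \mid g_1(z)\ge 0,\dots,g_{m_2}(z)\ge 0\},
\end{equation}
and $v$ is the {\it value function}. If the $g_j$ may also depend on $x$, then
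$(P)$ is a {\it general bilevel polynomial program} (GBPP). Put
\[
\mc{U}:=\{(x,y)\mid y\in Z,\ G_i(x,y)\ge 0\ (i=1,\dots,m_1)\}.
\]
We keep the standing assumption of \cite{NWY} that $S(x)\ne\emptyset$ whenever
$(x,y)\in\mc{U}$. The set $Z$ may be unbounded, and nothing is assumed convex.

\subsection{Background}

For a nonconvex lower level, first order conditions do not characterize $S(x)$,
so a global method needs further constraints. Mitsos, Lemonidis and Barton
\cite{MLB} generate them from lower level solutions within a bounding scheme.
Jeyakumar, Lasserre, Li and Pham \cite{JLLP} obtain them from polynomial
approximations of $v$. Nie, Wang and Ye \cite{NWY} combine the exchange method
of Blankenship and Falk \cite{BF} with the Jacobian equations of Nie \cite{Nie},
and solve the subproblems by Lasserre relaxations \cite{Las}.

Their main result \cite[Theorem~3.5]{NWY} is the global convergence of this
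algorithm for SBPPs. It assumes continuity of $v$, as do later theorems for
related algorithms \cite{HN,NWYZ}. The reason that exchange methods converge
goes back to Kelley \cite{Kel} and to \cite{BF}: a limit of iterates obeys the
constraints that were generated at the iterates near it. The shortest versions
of this argument that we know are those of Seidel and K\"ufer
\cite[Lemma~3.2]{SK} and of Harwood, Papageorgiou and Trespalacios
\cite[Lemma~2]{HPT}. Our proof rests on the same classical principle.

\subsection{From bilevel to semi-infinite programs}

Write
\[
H(x,y,z):=f(x,z)-f(x,y).
\]
A pair $(x,y)\in\mc{U}$ is feasible for $(P)$ exactly when $H(x,y,z)\ge0$ for
every $z\in Z$. We call each of these inequalities a {\it cut}. Feasible pairs
also satisfy a system of polynomial equations $\psi(x,y)=0$, described in
Section~\ref{sc:pre}. They therefore lie in the closed set
\[
\Xi:=\{(x,y)\in\mc{U}\mid \psi(x,y)=0\}.
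\]
So $(P)$ is the case $\eps=0$ of the semi-infinite program
\begin{equation}\label{Peps}
\left\{
\begin{aligned}
F^*_\eps:=\inf_{(x,y)\in\Xi}\ & F(x,y)\\
\text{s.t.}\quad & H(x,y,z)\ge-\eps\quad \forall\, z\in Z.
\end{aligned}\right.
\end{equation}
The exchange method minimizes $F$ on $\Xi$ subject to the cuts collected so
far. It stops if a minimizer is feasible for \eqref{Peps}, and otherwise adds
the most violated cuts.

\subsection{Contributions}

Suppose iterates $(x^\ell,y^\ell)$ tend to $(x^*,y^*)$, and let
$z^\ell\in S(x^\ell)$ define a cut added at $(x^\ell,y^\ell)$. If the $z^\ell$
are bounded, then
\[
f(x^*,y^*)\le f(x^*,z^\ell)=v(x^\ell)+o(1).
\]
Our convergence proof consists of inserting two evident upper bounds for
$v(x^\ell)$ into this line. The results are the following.

\begin{itemize}
\item For SBPPs, we prove the three convergence assertions of
\cite[Theorem~3.5]{NWY}: optimality of the output for $\eps=0$, optimality of
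accumulation points, and finite termination for $\eps>0$. No assumption on $v$
is needed. The proof relies only on elementary calculus and linear algebra.

\item Part (iii) of that theorem also asserts that the output for $\eps>0$ is a
global minimizer of \eqref{Peps}. We do not prove this clause, because it is
false (Example~\ref{exm:eps}). We prove that the output minimizes \eqref{Peps}
with the collected cuts kept exact, and that its value lies in
$[F_\eps^*,F^*]$.

\item For GBPPs, the same argument gives \cite[Theorem~4.3]{NWY} under weaker
hypotheses on $v$.
\end{itemize}

Section~\ref{sc:pre} defines $\psi$ and proves the one fact about it that we
need. Section~\ref{sc:sbpp} contains the algorithm, two examples and the main
proof, which does not depend on the examples. Section~\ref{sc:gbpp} treats
GBPPs, and Section~\ref{sc:con} compares the proof with earlier ones.

\section{Preliminaries}\label{sc:pre}

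\noindent{\bf Notation.}
We write $[m]=\{1,\dots,m\}$ and
$x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. The norm $\|\cdot\|$ is
Euclidean, and $\nabla_z$ is the gradient in the variables $z$. Statements in
papers listed with an arXiv number are cited by their arXiv numbering.

\subsection{Jacobian representations}

For $J=\{j_1,\dots,j_r\}\subseteq[m_2]$ with $0\le r\le p-1$, form the matrix
\[
B_J(x,z):=\begin{bmatrix}\nabla_z f(x,z)&\nabla_z g_{j_1}(z)&\cdots&
\nabla_z g_{j_r}(z)\end{bmatrix}.
\]
Fix finitely many polynomials $\eta^J_t(x,z)$ whose common zeros are the points
where the columns of $B_J$ are linearly dependent. The maximal minors are one
choice, and \cite{NWY} uses a shorter list from \cite[\S2]{Nie}. The choice
does not matter here. The tuple $\psi$ consists of all the products
\begin{equation}\label{psi}
\eta^J_t(x,z)\prod_{j\in[m_2]\setminus J}g_j(z).
\end{equation}
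The next lemma is obtained in \cite{NWY} from the Fritz John theorem and a
description of the zero set of $\psi$. The textbook descent direction argument
gives it directly.

\begin{lemma}\label{lem}
If $z\in S(x)$, then $\psi(x,z)=0$.
\end{lemma}

\begin{proof}
Let $z\in Z$, and suppose a product \eqref{psi} is nonzero at $(x,z)$. Then
$g_j(z)>0$ for $j\notin J$, and $B_J(x,z)$ has independent columns. So some $d$
solves $B_J(x,z)^Td=(-1,1,\dots,1)^T$. For small $s>0$ we get $z+sd\in Z$ and
$f(x,z+sd)<f(x,z)$. Hence $z\notin S(x)$.
\end{proof}

\section{Simple bilevel polynomial programs}\label{sc:sbpp}

\subsection{The algorithm of Nie, Wang and Ye}

We restate \cite[Algorithm~3.1]{NWY} with fewer indices.

\begin{alg}\label{alg}
The input is $(P)$, a tolerance $\eps\ge0$ and an iteration limit $k_{\max}$.
The output is the set $\mc{X}^*$.
\begin{enumerate}
\item[\it Step 1.] Start with $k=0$ and with $Z_0$ and $\mc{X}^*$ empty.

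\item[\it Step 2.] Compute the set $S_k$ of global minimizers of
\[
(P_k):\quad \min_{(x,y)\in\Xi} F(x,y)\quad\text{s.t.}\quad
H(x,y,z)\ge0\ \ \forall\, z\in Z_k.
\]

\item[\it Step 3.] For each $(x,y)\in S_k$, compute the set $T_{x,y}$ of global
minimizers of
\[
(Q_{x,y}):\quad \min_{z\in Z} H(x,y,z)\quad\text{s.t.}\quad\psi(x,z)=0.
\]
If the minimum is at least $-\eps$, {\it accept} $(x,y)$, that is, put it in
$\mc{X}^*$.

\item[\it Step 4.] Stop if a point was accepted or if $k>k_{\max}$. Otherwise
set
\[
Z_{k+1}:=Z_k\cup\bigcup_{(x,y)\in S_k}T_{x,y},
\]
increase $k$ by one, and return to Step 2.
\end{enumerate}
\end{alg}

The theorem in \cite{NWY} assumes that Lasserre relaxations solve all
subproblems globally. We also assume that they are solved globally, by any
method. In particular, the sets $S_k$ and $T_{x,y}$ are nonempty.

A {\it limit point} of an infinite run is the limit of a sequence
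$(x^\ell,y^\ell)\in S_{k_\ell}$ with $k_\ell\to\infty$. When each $S_k$ is
finite, as in \cite{NWY}, every accumulation point of $\bigcup_kS_k$ is a limit
point.

\subsection{Two limitations of the algorithm}

The first example disproves the last clause of \cite[Theorem~3.5(iii)]{NWY}.
The cuts in $(P_k)$ have right side $0$ and not $-\eps$, so $(P_k)$ need not be
a relaxation of \eqref{Peps}.

\begin{exm}\label{exm:eps}
Let $n=p=1$, $0<\eps<1$, $k_{\max}=\infty$ and
\[
F=-x-2y,\quad G_1=1-x,\quad G_2=1+x,\quad f=xz,\quad g_1=-g_2=z-z^2.
\]
Then $Z=\{0,1\}$, the polynomial $\psi=xg_1g_2$ vanishes for $z\in Z$, the set
$\Xi=[-1,1]\times\{0,1\}$ is compact, and $v(x)=\min\{0,x\}$ is continuous.

We have $S_0=\{(1,1)\}$. Problem $(Q_{1,1})$ has minimum $-1$, attained only at
$z=0$. So the point is rejected and the cut $-xy\ge0$ is added. Next
$S_1=\{(0,1)\}$, and this point is accepted, with $F(0,1)=-2$. However,
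$(\eps,1)$ is feasible for \eqref{Peps}, since
$H(\eps,1,z)=\eps(z-1)\ge-\eps$ on $Z$, and $F(\eps,1)=-2-\eps$. The output is
therefore not a minimizer of \eqref{Peps}.

Lasserre relaxations are exact for all four subproblems. Indeed, $(Q_{0,1})$
has zero objective, and modulo the equation $g_1=0$ the other three have the
certificates
\begin{gather*}
F+3\equiv G_1+2(1-y)^2,\qquad H(1,1,z)+1\equiv z^2,\\
F+2\equiv(-xy)+(1-y)^2+(1-y)^2G_1.
\end{gather*}
\end{exm}

The second example shows that boundedness of $\bigcup_kZ_k$, which we retain
from \cite{NWY}, cannot be omitted from Theorem~\ref{thm} below, even if $v$ is
constant.

\begin{exm}\label{exm:unb}
Let $n=1$, $p=2$, $a=(0,\frac12)$, $b=(1,0)$ and
\[
F=2y_1-x,\quad f=(xz_1-z_2)^2,\quad g_1=-(z_2-1)^2\|z-a\|^2\|z-b\|^2.
\]
The upper level constraints are $0\le x\le1$ and $y_2\le\frac12$. Both $g_1$
and its gradient vanish on $Z=\{z_2=1\}\cup\{a,b\}$, so $\psi$ does too, and
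$\Xi=[0,1]\times\{a,b\}$. Moreover $v\equiv0$, $S(0)=\{b\}$, and
$S(x)=\{(1/x,1)\}$ for $x>0$. The only feasible point of $(P)$ is $(0,b)$.

Take $0\le\eps<\frac14$ and $k_{\max}=\infty$. On $\Xi$, we have $F\le0$ when
$y=a$ and $F\ge1$ when $y=b$. Every point $(x,a)$ is rejected, because
$f(x,a)=\frac14$. For $y=a$ and $0\le x\le2^{-k}$, the cut at $z=(2^k,1)$ says
that $x\le2^{-k-1}$. By induction, $S_k=\{(2^{-k},a)\}$ for all $k$. So the run
is infinite, and its limit $(0,a)$ is infeasible.
\end{exm}

\subsection{Convergence analysis}

The following is \cite[Theorem~3.5]{NWY}, with both continuity hypotheses
deleted and the last clause corrected.

\begin{theorem}\label{thm}
Apply Algorithm~\ref{alg} to the SBPP \eqref{P}, with all subproblems solved
globally.
\begin{itemize}
\item[(i)] If $\eps=0$, every point of $\mc{X}^*$ is a global minimizer of
$(P)$.

\item[(ii)] Let $\eps=0$, $k_{\max}=\infty$, and let $\bigcup_kZ_k$ be bounded.
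If the run is infinite, each of its limit points is a global minimizer of
$(P)$.

\item[(iii)] Let $\eps>0$, $k_{\max}=\infty$, let $\bigcup_kZ_k$ be bounded and
let $\Xi$ be compact. Then the algorithm stops at some iteration $k$. Each
$(\bar x,\bar y)\in\mc{X}^*$ is a global minimizer of \eqref{Peps} with the
cuts of $(P_k)$ adjoined, and $F_\eps^*\le F(\bar x,\bar y)\le F^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem} and $Z_k\subseteq Z$, each $(P_k)$ is a relaxation of $(P)$.
Thus
\begin{equation}\label{relax}
F\le F^*\quad\text{on every } S_k.
\end{equation}
For $(x,y)\in S_k$, the lemma also puts the feasible set of $(Q_{x,y})$ between
the nonempty set $S(x)$ and $Z$. So $T_{x,y}=S(x)$, and $(x,y)$ is accepted
exactly when $f(x,y)\le v(x)+\eps$, that is, when it is feasible for
\eqref{Peps}. Since it minimizes $(P_k)$ and satisfies \eqref{relax}, this
proves (i) and the assertions about $\mc{X}^*$ in (iii).

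Now take an infinite run, for any $\eps\ge0$, with $\bigcup_kZ_k$ bounded. Let
$(x^*,y^*)=\lim(x^\ell,y^\ell)$ be a limit point, and pick
$z^\ell\in T_{x^\ell,y^\ell}\subseteq\bigcup_kZ_k$. The feasible sets of the
$(P_k)$ are closed and decreasing, so $(x^*,y^*)$ lies in all of them. Writing
$f(x,z)=\sum_\alpha c_\alpha(z)x^\alpha$, we obtain
\begin{equation}\label{key}
\begin{aligned}
f(x^*,y^*)\le f(x^*,z^\ell)
&=f(x^\ell,z^\ell)+\sum_\alpha c_\alpha(z^\ell)
\big((x^*)^\alpha-(x^\ell)^\alpha\big)\\
&=v(x^\ell)+o(1),
\end{aligned}
\end{equation}
because the sum is finite and each sequence $c_\alpha(z^\ell)$ is bounded.

(ii) For any $z\in Z$ we have $v(x^\ell)\le f(x^\ell,z)$, so \eqref{key} gives
$f(x^*,y^*)\le f(x^*,z)$. As $(x^*,y^*)\in\Xi$, this point is feasible for
$(P)$. It is optimal by \eqref{relax} and the continuity of $F$.

(iii) An infinite run would have a limit point, since $\Xi$ is compact. Its
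iterates are all rejected, so $v(x^\ell)<f(x^\ell,y^\ell)-\eps$. Then
\eqref{key} gives $f(x^*,y^*)\le f(x^*,y^*)-\eps$, a contradiction.
\end{proof}

\begin{remark}
To obtain true minimizers of \eqref{Peps}, one can weaken the cuts in $(P_k)$
to $H\ge-\eps$. Then $(P_k)$ is a relaxation of \eqref{Peps}, so \eqref{relax}
holds with $F_\eps^*$ in place of $F^*$. The left side of \eqref{key} becomes
$f(x^*,y^*)-\eps$. The proofs of (i) and (ii) now show that accepted points,
and limit points when $\bigcup_kZ_k$ is bounded, are global minimizers of
\eqref{Peps}. We do not claim finite termination for this variant.
\end{remark}

\section{General bilevel polynomial programs}\label{sc:gbpp}

Let the $g_j$ depend on $(x,z)$. Replace $Z$ by
$Z(x):=\{z\mid g_j(x,z)\ge0,\ j\in[m_2]\}$ in all definitions and in
Algorithm~\ref{alg}. A cut may now remove the solutions of $(P)$; see
\cite[Example~4.2]{NWY}. As in \cite[Theorem~4.3]{NWY}, we exclude this by
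hypothesis. That theorem assumes continuity of $v$ in both (ii) and (iii).

\begin{theorem}
Apply Algorithm~\ref{alg} to a GBPP, with all subproblems solved globally.
Suppose some global minimizer of $(P)$ satisfies every generated cut. Then
part {\rm(i)} of Theorem~\ref{thm} and the finite termination in part
{\rm(iii)} remain valid. Part {\rm(ii)} holds for each limit point $(x^*,y^*)$
such that $v$ is upper semicontinuous at $x^*$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem} concerns a fixed $x$, so it still holds. The proof of
Theorem~\ref{thm} used the constancy of $Z$ twice. The first use was
\eqref{relax}, which now holds because the given minimizer is feasible for
every $(P_k)$. The second was the bound on $v(x^\ell)$ in (ii). In its place,
upper semicontinuity and \eqref{key} give $f(x^*,y^*)\le v(x^*)$. Since
$(x^*,y^*)\in\Xi$, this point is again feasible for $(P)$.
\end{proof}

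\section{Conclusions and discussions}\label{sc:con}

The convergence of Algorithm~\ref{alg} follows from a descent direction
(Lemma~\ref{lem}) and the inequality \eqref{key}. We close by recording what
this proof takes from earlier ones and what it avoids.

\subsection{Comparison with the original proof}

The relaxation bound \eqref{relax}, the fact that a limit point obeys every
cut, and the evaluation of one cut at both the iterate and the limit all occur
in \cite{NWY}. That proof uses four further things:
\begin{itemize}
\item the Fritz John theorem, with a case analysis relating Fritz John points
to the zeros of $\psi$;
\item continuity of $v(x)-f(x,y)$, which is a hypothesis there and is discussed
separately through restricted inf-compactness;
\item a second subsequence, along which the lower level minimizers converge;
\item for (iii), a new extraction of triples $(x,y,z)$, followed by a repetition
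of the feasibility argument.
\end{itemize}
None of these is needed here. Finite termination comes straight from
\eqref{key}, without first showing that the limit point is feasible.

\subsection{Comparison with proofs for semi-infinite programs}

The proofs in \cite{HPT,SK} are written for a compact index set and no Jacobian
equation, but they can be adapted to the present setting. They are already
short, and our gain over them is smaller.

Seidel and K\"ufer \cite[Lemma~3.2]{SK} prove feasibility of a limit by
extracting a convergent subsequence of lower level solutions and shifting its
index against that of the iterates. Comparison with a fixed $z$, which replaces
continuity of $v$ in our part (ii), appears in their proof. We need neither the
extraction nor the shift, and the same inequality also gives termination.

Harwood, Papageorgiou and Trespalacios \cite[Lemma~2]{HPT}, following Mitsos
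\cite{Mit}, also avoid that extraction. They use instead uniform continuity on
a compact product, a Cauchy estimate for pairs of iterates, and a continuity
theorem for the value function. In our part (ii), the only estimate is that a
bounded sequence times a null sequence tends to zero.

Finally, termination can be proved by combining Lipschitz constants with a
packing argument, either for the iterates \cite[\S5.2]{MB} or for the index
points \cite[Theorem~6]{TJK}. That route gives explicit iteration bounds, which
ours does not. The present proof needs no counting, and it uses compactness
once, to produce a limit point in (iii).

\end{document}
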